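# Functional Limit Theorems and Exceptional Times for the Multivariate Functional Halfspace Median

Claude

*Autonomous unpublished manuscript*

The median curve of multivariate functional halfspace depth is the Tukey median of $K$-variate curves at each time point. Its root-$N$ limit is studied as a process in time, for fully observed Hölder continuous curves whose cross-sections are halfspace symmetric with regular projection densities. For $K\le2$ a functional central limit theorem holds in the supremum norm. For $K\ge3$ the answer depends on the smoothness of the curves. The theorem holds in every dimension for Gaussian processes with Lipschitz paths and nonsingular cross-sections. It fails for separable Gaussian processes of exact Hölder index $H<1$: the finite-dimensional distributions converge, but with positive probability the limit is discontinuous on a set of Hausdorff dimension $1-H$. Both results extend to scale mixtures under moment conditions. Where the limit theorem holds in these elliptical models, random reflections of the curves give asymptotically exact simultaneous confidence bands.

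Keywords: Tukey median, functional data, weak convergence, exceptional times, confidence bands.

## 1 Introduction

Claeskens, Hubert, Slaets and Vakili (2012) introduced the multivariate functional halfspace depth (MFHD) in order to estimate the central tendency of $K$-variate curves robustly. Their estimator, the MFHD median, takes the Tukey median of the sample at every time point. They derived the continuity of the population median from the uniqueness of the deepest point, and left open what happens without uniqueness. To attach a confidence band to the estimated curve, one needs its limit distribution as a function of time.

Two special cases are understood. For $K=1$ the estimator is the pointwise median, which has a Gaussian functional limit; see Swanson (2007), Kuelbs and Zinn (2013), and Kuelbs et al. (2013) for the underlying empirical process. At a single time point, the limit of the Tukey median solves a minimax problem for a Gaussian field (Nolan, 1999; Bai and He, 1999; Massé, 2002). Work on integrated depths and their medians has concentrated on consistency (Nagy et al., 2016; Arribas-Gil and López-Pintado, 2026), and simultaneous bands are available for the mean curve (Degras, 2011; Dette et al., 2020). We know of no functional limit theorem for the MFHD median when $K\ge2$.

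The two special cases cannot simply be combined, because the uniqueness question returns in the limit. The minimax problem may have a unique solution at each fixed time, almost surely, and still have several solutions at random *exceptional times*. At such a time the limit can jump, although the population median is unique and smooth.

In this paper we show that both the dimension and the smoothness of the curves matter. Under halfspace symmetry and mild regularity there are no exceptional times for $K\le2$. For elliptical processes with Lipschitz paths there are none in any dimension. For separable elliptical processes of exact Hölder index $H<1$ they occur as soon as $K\ge3$, and they rule out a limit with continuous, or even càdlàg, paths. Differentiable curves, the usual setting of functional data analysis, thus lie exactly at the critical exponent, where a first moment bound does not decide the question.

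Exceptional times have been studied for dynamical percolation (Häggström et al., 1997; Schramm and Steif, 2010) and for maximizers of the KPZ fixed point (Corwin et al., 2023). From that literature we take the second moment method and the general idea of combining a bounded first moment with a local modification. The link between the probability of a peak and the location of a maximum is due to Molchan (1999), and Cameron–Martin shifts are a standard tool in such problems (Aurzada and Dereich, 2013). Here we need these estimates without logarithmic loss, for several peaks of a field on the sphere at once.

Section 2 states the results, Section 3 gives examples and Section 4 discusses what remains open. The Appendix contains the regularity assumptions and the proofs.

## 2 The median curve and its limit

### 2.1 Notation

Let $Y_1,\dots,Y_N$ be independent copies of an $\mathbb R^K$-valued process $Y$, observed on all of $[0,1]$. We write $\mathbb S$ for the unit sphere of $\mathbb R^K$, $d=K-1$ for its dimension, and $|\cdot|$ for the Euclidean norm. The sample halfspace depth at time $t$ is

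$$\mathrm{HD}_N(x;t)=\min_{u\in\mathbb S}N^{-1}\#\{i:u\cdot Y_i(t)\ge u\cdot x\}.$$

The sample MFHD median $\hat\Theta_N(t)$ is the center of gravity of the set of its maximizers. With $\Theta$ the population median curve, put

$$X=Y-\Theta,\qquad V_N=\sqrt N(\hat\Theta_N-\Theta).$$

Weak convergence in the supremum norm is denoted by $\Rightarrow$ and is meant as in van der Vaart and Wellner (1996), with outer probabilities where needed. Hausdorff dimension is denoted by $\dim$.

### 2.2 Halfspace symmetric processes

Assumptions (A.1) and (A.2) require that $X$ is Hölder continuous, and that every projection $u\cdot X(t)$ has median zero and a positive continuous density near zero. Let $f(t,u)$ be this density at zero. Let $Z$ be the continuous centered Gaussian field on $[0,1]\times\mathbb S$ with

$$E\,Z(s,u)Z(t,v)=P\{u\cdot X(s)\ge0,\ v\cdot X(t)\ge0\}-\tfrac14 .$$

In the variable $u$, the field $Z$ is odd and $f$ is even.

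**Definition 1.** *The limit median at time $t$ is the nonempty compact convex set*

$$M(t)=\operatorname*{argmin}_{x\in\mathbb R^K}\ \max_{u\in\mathbb S}\{Z(t,u)-f(t,u)\,u\cdot x\}.\tag{1}$$

*The time $t$ is exceptional if $M(t)$ has more than one point. The set of exceptional times is denoted by $\mathcal E$.*

We identify a singleton with its element.

**Theorem 1.** *Assume (A.1) and (A.2).*

*(i) $\sup_t|V_N(t)|=O_P(1)$.*

*(ii) If $P(t\in\mathcal E)=0$ for every $t$, the finite-dimensional distributions of $V_N$ converge to those of $M$.*

*(iii) If $\mathcal E=\emptyset$ almost surely, then $M$ has continuous paths and $V_N\Rightarrow M$.*

*(iv) If $K\le2$, then $\mathcal E=\emptyset$.*

Problem (1) asks for the best uniform approximation of $Z(t,\cdot)$ from a $K$-dimensional space. Part (iv) is an instance of Haar's uniqueness theorem. Haar's condition fails on spheres of dimension two or more (compare Mairhuber, 1956), so for $K\ge3$ uniqueness has to come from the randomness of $Z$.

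### 2.3 Elliptical processes

**Definition 2.** *The process $Y$ is elliptical of index $H\in(0,1]$ if*

$$Y(t)=\Theta(t)+\xi A(t)G(t),$$

*where the matrices $A(t)$ are invertible and Hölder continuous in $t$, and $G$ is a continuous centered Gaussian process with*

$$\operatorname{Cov}G(t)=I_K,\qquad E|G(s)-G(t)|^2\le C|s-t|^{2H}.$$

*The random variable $\xi>0$ is independent of $G$, with $E\xi^{-1}<\infty$ and $E\xi^p<\infty$ for some $p>0$. The process is separable if the coordinates of $G$ are independent with a common correlation function $\rho(s,t)$.*

Such processes satisfy (A.1) and (A.2). Every Gaussian process with Lipschitz paths and nonsingular cross-sections is elliptical of index one: take $\xi=1$ and $A(t)=\{\operatorname{Cov}Y(t)\}^{1/2}$. Other choices of $\xi$ give Student and Cauchy processes.

#### 2.3.1 Smooth curves

**Theorem 2.** *Let $K$ be arbitrary and let $Y$ be elliptical of index $H$.*

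*(i) $P(t\in\mathcal E)=0$ for every $t$, and $\dim\mathcal E\le1-H$ almost surely.*

*(ii) If $H=1$, then $\mathcal E=\emptyset$ almost surely. Hence $M$ has continuous paths and $V_N\Rightarrow M$.*

Separability is not assumed here, and the covariance may have finite or infinite rank.

The exponent has a simple explanation. At an exceptional time, at most $K$ peaks of $Z(t,\cdot)$ point in linearly dependent directions. They come within distance $r$ of doing so with probability of order $r$. Their positions at that resolution are renewed after a time $r^{1/H}$. One therefore expects $r^{1-1/H}$ near misses, and this is of constant order when $H=1$.

#### 2.3.2 Rough curves

By Theorem 2(i), $M$ is almost surely single valued at all rational times. Let $\mathcal D$ be the set of $t\in[0,1]$ at which the restriction of $M$ to the rationals has no limit.

**Theorem 3.** *Let $K\ge3$ and let $Y$ be separable and elliptical of index $H<1$. Suppose that $1-\rho(s,t)\ge c|s-t|^{2H}$ for some $c>0$ and all $s,t$ in some interval of positive length. Then $\mathcal D\subset\mathcal E$ and*

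$$P(\dim\mathcal D=\dim\mathcal E=1-H)>0 .$$

*No process with càdlàg paths has the limiting finite-dimensional distributions of $V_N$. Moreover, there is $\gamma>0$ such that for every $\delta>0$*

$$\liminf_{N\to\infty}P\Big\{\sup_{|s-t|<\delta}|V_N(s)-V_N(t)|>\gamma\Big\}\ge\gamma .$$

The failure is visible in the finite-dimensional limits, which are the same for every choice of a deepest point. Replacing the center of gravity by another rule for ties does not remove it.

### 2.4 Simultaneous confidence bands

Draw independent symmetric signs $\epsilon_1,\dots,\epsilon_N$, and compute the MFHD median $\hat\Theta_N^*$ of the curves $\epsilon_i(Y_i-\hat\Theta_N)$. Do this $B$ times independently, and let $r_{N,k}$ be the $k$th smallest of the $B$ values of $\sup_t|\hat\Theta^*_N(t)|$.

**Theorem 4.** *Let $Y$ be elliptical of index $H$, with $K\le2$ or $H=1$. For fixed $1\le k\le B$,*

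$$P\{|\hat\Theta_N(t)-\Theta(t)|\le r_{N,k}\text{ for all }t\}\to\frac{k}{B+1}.$$

*The same holds under (A.1) and (A.2) if $K\le2$ and $\sup_t|M(t)|$ has a continuous distribution.*

The band needs no estimate of $f$ or of a covariance, and the curves need not have a mean.

## 3 Examples

A univariate curve augmented with its derivative or its integral has $K=2$. Theorem 1 gives a functional limit on any interval where the pair satisfies (A.1) and (A.2).

If a Gaussian curve has a Lipschitz second derivative, and the curve and its first two derivatives have a nonsingular covariance at each time, Theorem 2 gives a functional limit for the trivariate median.

Finally, let the $K$ coordinates be independent standard Gaussian processes with correlation $\exp(-|s-t|^{2H})$, where $0<H\le1$. By Theorems 1–3,

$$V_N\text{ converges weakly to a continuous process}\iff K\le2\ \text{ or }\ H=1 .$$

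In particular, the limit median of two Ornstein–Uhlenbeck coordinates is continuous. With a third coordinate it has, with positive probability, a set of discontinuities of dimension $1/2$.

## 4 Discussion

For bivariate curves under (A.1) and (A.2), and for smooth elliptical curves in any dimension, the MFHD median has a continuous root-$N$ limit. Theorem 3 shows that for $K\ge3$ the Lipschitz condition cannot be replaced by any Hölder condition of smaller index.

Several cases are not covered. We have assumed halfspace symmetry and complete observation throughout. For $K\ge3$ we have determined the exceptional set only in elliptical models, and its lower bound uses separability. It is also open whether the band of Theorem 4 remains valid in the setting of Theorem 3, since a supremum can converge when the process does not.

## A Appendix

### A.1 Assumptions

(A.1) There are $a\in(0,1]$ and a random variable $L$ with $EL^a<\infty$ such that $|X(t)|\le L$ and $|X(s)-X(t)|\le L|s-t|^a$ for all $s,t$.

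(A.2) $P\{u\cdot X(t)\ge0\}=1/2$ for all $t$ and $u\in\mathbb S$. For some $c_0>0$, the law of $u\cdot X(t)$ has a density $f(t,u,c)$ on $|c|\le2c_0$, which is positive and jointly continuous.

### A.2 Proofs of Section 2.2

Call $(u_1,\dots,u_m)\in\mathbb S^m$ a *circuit* if $3\le m\le K$, any $m-1$ of the vectors are linearly independent, and $\sum\lambda_ju_j=0$ for some weights $\lambda_j>0$ with $\sum\lambda_j=1$.

**Lemma 1.** *If $t$ is exceptional, then for some $x\in M(t)$ the maximum in (1) is attained at all points of a circuit.*

*Proof.* The function maximized in (1) is odd, so the minimax value is nonnegative. If it is zero, then $Z(t,u)=f(t,u)u\cdot x$ for all $u$, which determines $x$. So the value is positive.

Let $x$ be the midpoint of two distinct minimizers $x_0,x_1$. Every maximizing $u$ for $x$ is also maximizing for $x_0$ and $x_1$, and hence is orthogonal to $x_0-x_1$. The origin lies in the convex hull of these $u$, since otherwise a small move of $x$ in a separating direction would lower the maximum.

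Take a minimal subset with the origin in its convex hull. By Carathéodory's theorem it is affinely independent and has $m\le K$ points. Its linear dependence is then unique and has positive weights. It contains no antipodal pair, because the function is odd and its maximum is positive. Thus $m\ge3$. $\square$

#### Proof of Theorem 1

Part (iv) follows from Lemma 1.

Let $I_i(t,u,c)=1\{u\cdot X_i(t)\ge c\}$ for $|c|\le c_0$, let $F_N$ be the average of the $I_i$, and put $\mathbb G_N=\sqrt N(F_N-EF_N)$. If each of $t,u,c$ moves by at most $\delta$, the indicator can change only when $|u\cdot X(t)-c|\le(2L+1)\delta^a$. For small $\delta$ this event has probability at most

$$C\delta^{a/2}+P(2L+1>\delta^{-a/2})\le C\delta^{a^2/2}.$$

The bracketing numbers of the class are therefore polynomial. By Ossiander (1987), $\mathbb G_N$ converges weakly to a continuous Gaussian field, whose restriction to $c=0$ is $Z$.

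Suppose that $\sup|\mathbb G_N|\le b$, and put $R=3b/\min f$. The depth of $\Theta(t)$ is at least $1/2-b/\sqrt N$. If $|x|\ge R$ and $N$ is large, the depth of $\Theta(t)+x/\sqrt N$ is at most

$$F_N(t,x/|x|,R/\sqrt N)\le1/2-2b/\sqrt N .$$

This proves (i). It also shows that $V_N$ is a function of $\mathbb G_N$ with probability tending to one.

Now consider realizations of $\mathbb G_N$ that converge uniformly to a realization of the limit field. Uniformly in $t$, $u$ and bounded $c$,

$$\sqrt N\{F_N(t,u,c/\sqrt N)-\tfrac12\}\to Z(t,u)-f(t,u)c .\tag{2}$$

By oddness, uniformly in $t$ and bounded $x$,

$$\sqrt N\{\mathrm{HD}_N(\Theta(t)+x/\sqrt N;t)-\tfrac12\}\to-\max_u\{Z(t,u)-f(t,u)u\cdot x\}.$$

Hence, whenever $t_N\to t$, all limit points of $V_N(t_N)$ belong to $M(t)$. The map $M$ is bounded and has a closed graph. So $V_N(t)\to M(t)$ for $t\notin\mathcal E$. If $\mathcal E$ is empty, $M$ is continuous and the convergence is uniform. The extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) gives (ii) and (iii). $\square$

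### A.3 Lemmas for Section 2.3

In this subsection and the next, $K\ge3$. The matrices $A(t)$ and the variable $\xi$ only multiply $M(t)$ by $A(t)$ and a constant. We may therefore take $X=G$ and replace $f$ by 1 in (1). Positive constants $C,c$ may change from line to line.

Put $q(t,y)=y\cdot G(t)\in L^2$ for $y\in\mathbb R^K$, and

$$\kappa(x)=\frac{\arcsin x}{2\pi}=\sum_{n\text{ odd}}c_nx^n,\qquad c_n\asymp n^{-3/2}.$$

With independent isonormal processes $W_n$ on the tensor powers of $L^2$, the field

$$\mathcal Z(q)=\sum_{n\text{ odd}}\sqrt{c_n}\,W_n(q^{\otimes n}),\qquad\|q\|\le1,$$

has covariance $\kappa(\langle p,q\rangle)$. By the formula for Gaussian orthant probabilities, we may take $Z(t,u)=\mathcal Z(q(t,u))$. The law of $Z(t,\cdot)$ is rotation invariant and does not depend on $t$.

For unit vectors, $\kappa(\langle p,q\rangle)=1/4-\angle(p,q)/(2\pi)$. With $D=|s-t|^H+|v-w|$, the triangle inequality for angles gives

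$$\sup_{t',u}\big|\operatorname{Cov}\{Z(s,v)-Z(t,w),Z(t',u)\}\big|\le CD .\tag{3}$$

In particular this increment has variance at most $CD$, and $Z$ is almost surely Hölder continuous of every order below $1/2$ in the metric $D$.

A *shift* is a function $h(q)=\sum\sqrt{c_n}\langle a_n,q^{\otimes n}\rangle$ with $\|h\|^2:=\sum\|a_n\|^2<\infty$. We write $h(t,u)$ for $h(q(t,u))$. If $\zeta=\sum W_n(a_n)$, then $h(q)=E\zeta\mathcal Z(q)$, and the Cameron–Martin formula reads

$$P(Z+h\in F)=E\big[e^{\zeta-\|h\|^2/2};\,Z\in F\big].\tag{4}$$

The Cauchy–Schwarz inequality then yields

$$P(Z\in F)^2\le e^{\|h\|^2}\,P(Z+h\in F)\,P(Z-h\in F).\tag{5}$$

Fix $t$ and $u$. For $k\ge0$ let $\sum^{(k)}$ denote summation over odd $n\in[4^k,4^{k+1})$, so that $\sum^{(k)}c_n\asymp2^{-k}$. The functions

$$g_k(v)=\Big(\sum\nolimits^{(k)}c_n\Big)^{-1/2}\sum\nolimits^{(k)}c_n(u\cdot v)^n$$

are the restrictions to time $t$ of orthonormal shifts. With $x=|v-u|$ we have $u\cdot v=1-x^2/2$, and so

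$$c\,2^{-k/2}1\{x\ge2^{-k}\}\le g_k(u)-g_k(v)\le C\,2^{-k/2}\min(1,4^kx^2).\tag{6}$$

Write $\mathbb S(u,r)=\{v\in\mathbb S:|v-u|\le r\}$. Fix a circuit $(e_1,\dots,e_m)$, and put $O_j=\mathbb S(e_j,r_0)$ and $O_j^+=\mathbb S(e_j,2r_0)$. We take $r_0$ so small that the caps $\pm O_j^+$ are disjoint, and that any $m-1$ entries of a tuple in $\prod O_j^+$ are linearly independent. We also require that every dependent tuple in this product is a circuit with weights at least some $\lambda_0>0$. Let $\Sigma$ be the compact set of dependent tuples in $\prod O_j$. Constants may depend on these choices.

**Lemma 2.** *Let $G$ be separable and $r_0$ small. There is a continuous centered Gaussian field $S$, independent of $Z$, such that the restrictions of $Z+S$ to the sets $[0,1]\times O_j^+$ are independent. On each $O_j^+$, all the functions $S(t,\cdot)$ are $\Lambda$-Lipschitz, where $\Lambda$ has finite moments of all orders. At a single time point this holds without separability.*

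*Proof.* For $i<j$ put $T_{ij}=I_K+\varepsilon(e_je_j^{\top}-e_ie_i^{\top})$. Both $|T_{ij}e_i|$ and $|T_{ij}^{-1}e_j|$ equal $1-\varepsilon\{1-(e_i\cdot e_j)^2\}+O(\varepsilon^2)$. For small $\varepsilon$, and then small $r_0$, the sets $T_{ij}O_i^+$ and $T_{ij}^{-1}O_j^+$ thus lie in a ball of radius less than one. With independent copies $\mathcal Z^{ij}$ of $\mathcal Z$, define for $u\in O_i^+$

$$S(t,u)=\sum_{j>i}\mathcal Z^{ij}(q(t,T_{ij}u))-\sum_{j<i}\mathcal Z^{ji}(q(t,T_{ji}^{-1}u)).$$

For $u$ and $v$ in different caps, $\operatorname{Cov}\{S(s,u),S(t,v)\}=-\kappa(\rho(s,t)u\cdot v)$, which cancels the covariance of $Z$.

As $\kappa$ is analytic on $(-1,1)$, the gradient of $S$ in $u$ is a Gaussian field with a Hölder continuous covariance. It is therefore continuous, and its supremum has all moments. At a single time point every model is separable. $\square$

For $r>0$ and $0<R\le1$, let $\mathcal P(u;r,R)$ be the set of functions $z$ such that

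$$z(v)-z(u)\le r^{1/4}(r+|v-u|)^{1/4}+R^{-1/2}|v-u|\quad\text{for }v\in\mathbb S(u,R).\tag{7}$$

If (7) holds with its right side multiplied by $b\ge1$, then $z\in\mathcal P(u;b^4r,R/b^2)$. Adding a $\Lambda$-Lipschitz function maps $\mathcal P(u;r,R)$ into $\mathcal P(u;r,R/(1+\Lambda)^2)$.

**Lemma 3.** *For all $t,u,r,R$ we have $P\{Z(t,\cdot)\in\mathcal P(u;r,R)\}\le C(r/R)^d$. For $u_j\in O_j$,*

$$P\Big\{Z(t,\cdot)\in\bigcap_{j=1}^m\mathcal P(u_j;r,R)\Big\}\le C(r/R)^{dm}.$$

*Proof.* We omit $t$ and denote the first probability by $p(r,R)$. Let $r<R$ and consider the shift

$$h=C_0\sum_{k:\ r/2<2^{-k}\le R}\big(r^{1/4}2^{k/4}+R^{-1/2}2^{-k/2}\big)g_k .$$

Its norm is bounded. For large $C_0$, the lower bound in (6) shows that $h(u)-h(v)$ exceeds the right side of (7) when $r\le|v-u|\le R$. The upper bound in (6), summed as a geometric series, shows that $h(u)-h(v)$ is at most a constant times that right side. Hence $P(Z+h\in\mathcal P)\le p(b^4r,R/b^2)$ for a constant $b\ge1$.

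If $Z-h\in\mathcal P$, then $Z(v)<Z(u)$ whenever $r\le|v-u|\le R$. Two points $u$ with this property are at distance less than $r$ or more than $R$. The set of such points thus has surface measure at most $C(r/R)^d$. By rotation invariance and Fubini's theorem, $P(Z-h\in\mathcal P)\le C(r/R)^d$. Now (5) gives

$$p(r,R)^2\le C(r/R)^d\,p(b^4r,R/b^2).$$

Let $s_\varepsilon$ be the supremum of $p(r,R)(R/r)^d$ over $r/R\ge\varepsilon$. It is finite, and the last display shows that $s_\varepsilon^2\le\max(1,Cs_\varepsilon)$. So $s_\varepsilon$ is bounded independently of $\varepsilon$, which is the first claim.

For the second claim, take $S$ from Lemma 2 and a constant $\Lambda_1$ with $P(\Lambda\le\Lambda_1)\ge1/2$. Put $R'=r_0R/(1+\Lambda_1)^2$. By the independence statements of Lemma 2, the probability in question is at most

$$2\prod_jP\{Z+S\in\mathcal P(u_j;r,R')\}\le2\big\{C(r/R')^dE(1+\Lambda)^{2d}\big\}^m.\qquad\square$$

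For $r\le1$, an *$r$-box* is a set $Q=J\times\prod_j\mathbb S(u_j,r)$, where $u_j\in O_j$ and $J$ is a closed interval of length at most $r^{1/H}$. For $b\ge1$ we call it *$b$-peaked* if it contains a point $(t,w_1,\dots,w_m)$ with

$$Z(t,v)-Z(t,w_j)\le b(\sqrt r+|v-w_j|)\quad\text{for all }v\text{ and }j .$$

Put $\Delta(v)=r+\min_j|v-u_j|$. Let $\Omega(Q)$ be the least $x\ge1$ such that

$$|Z(s,v)-Z(t,w)|\le x\,\Delta(v)^{1/4}D^{1/4}\tag{8}$$

for all $s,t\in J$ and $v,w\in\mathbb S$ with $D=|s-t|^H+|v-w|\le2r$.

**Lemma 4.** *For every $r$-box $Q$ and every $x\ge1$,*

$$P\{Q\text{ is }b\text{-peaked},\ \Omega(Q)\ge x\}\le C_b\,r^{dm}e^{-cx^2}.$$

*Proof.* Fix $t_0\in J$. For $y\ge1$ let $E_y$ be the event that $Z(t_0,\cdot)\in\bigcap_j\mathcal P(u_j;y^4r,y^{-2})$. By Lemma 3, $P(E_y)\le Cy^{6dm}r^{dm}$. If $Q$ is $b$-peaked, then (8) shows that $E_y$ occurs for $y=C\{b+\Omega(Q)\}$.

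We bound $\Omega(Q)$ on $E_y$ by chaining. For $i\ge0$, take a maximal $2^{-i}r$-separated subset $\mathcal N_i$ of $J\times\mathbb S$ in the metric $D$. A link of type $(i,l)$, $l\ge0$, is a pair of points of $\mathcal N_i\cup\mathcal N_{i+1}$ at distance at most $4\cdot2^{-i}r$, with $2^lr\le\Delta<2^{l+1}r$ at the first point. There are at most $C2^{C(i+l)}$ such links.

Let $\zeta$ be the increment of $Z$ along such a link, divided by $(2^{-i}r)^{1/2}$. By (3), its variance is bounded, and its covariance with every value of $Z$ is at most $C\sqrt r$ in absolute value. So (4) gives

$$E[e^{\lambda\zeta};E_y]\le e^{C\lambda^2}P(E_{y+C|\lambda|})\le Ce^{C\lambda^2}y^{6dm}r^{dm}.$$

Hence $P(E_y,|\zeta|>x)\le Cy^{6dm}r^{dm}e^{-cx^2}$.

Suppose that $|\zeta|\le x2^{(i+l)/4}$ for all links. Then the increment along a link of type $(i,l)$ is at most $x(2^lr)^{1/4}(2^{-i}r)^{1/4}$. Join two points in (8) through their nearest points in the nets of mesh below $D$. This chain stays within $Cr$ of $v$, where $\Delta\le C\Delta(v)$. Summing over it gives $\Omega(Q)\le Cx$. A union bound over the links therefore yields

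$$P\{E_y,\ \Omega(Q)\ge x\}\le Cy^{6dm}r^{dm}e^{-cx^2}.$$

Apply this on each event $k\le\Omega(Q)<k+1$ with $y=C(b+k+1)$, and sum over $k\ge\lfloor x\rfloor$. $\square$

The next lemma supplies the local modification for the critical case. The shift raises the field on a fine net that contains no circuit.

**Lemma 5.** *Let $H=1$ and let $I$ be a sufficiently short interval. Given $k\ge1$ and $\theta\in(0,1)$, there is $C_1$ such that the following holds for all small $r$. For every family $\mathcal A$ of at most $k$ $r$-boxes with time intervals in $I$, there is a shift $h$ with $\|h\|\le C_1$ and $|h|\le\sqrt r$ that has this property. If $(t,u)$ lies in a box of $\mathcal A$ and $u\in\Sigma$, then for some $j$*

*(a) $h(t,u_j)\le\sqrt r/4$;*

*(b) $u_j$ is a nonnegative linear combination of points $v\in\mathbb S(u_j,\theta r)$ with $h(t,v)\ge3\sqrt r/4$.*

*Proof.* Fix $t_*\in I$, and put $C_t=EG(t_*)G(t)^{\top}$ and $\pi_t(v)=C_tv/|C_tv|$. For short $I$, the maps $\pi_t$ are close to the identity, uniformly bi-Lipschitz, and Lipschitz in $t$. They preserve linear dependence and convex cones. Since $C_tv=E\,q(t,v)G(t_*)$,

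$$|\pi_t(v)-\pi_s(w)|\le C\|q(t,v)-q(s,w)\|.\tag{9}$$

The set $T_j$ of values $\pi_t(u_j)$ on the boxes of $\mathcal A$ is covered by $k$ caps of radius $Cr$. Let $\theta'$ be a small multiple of $\theta$. Choose a $\theta'r$-net of the $r$-neighborhood of $T_j$, with a number of points bounded in terms of $k$ and $\theta$. Move each point independently and uniformly within distance $\theta'r$, and call the result $\mathcal W_j$. By the separation theorem, every point of $T_j$ lies in the convex cone of the points of $\mathcal W_j$ within distance $10\theta'r$ of it.

For each choice of one point $w_j$ from each $\mathcal W_j$, the probability that $w_m$ is within $\eta r$ of the span of the others is at most $C\eta/\theta'$. We can thus fix $\eta=\eta(k,\theta)>0$ and an outcome in which this never happens. Then every dependent tuple $(y_j)\in\prod O_j^+$ has $\operatorname{dist}(y_j,\mathcal W_j)\ge c\eta r$ for some $j$.

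Take an $\varepsilon r$-grid of the time intervals of $\mathcal A$. Call $p=q(s,\pi_s^{-1}w)$ a *center* if $s$ is a grid point and $w\in\bigcup_j\mathcal W_j$. There are at most $n_1=C(k,\theta)/\varepsilon$ centers. Put $n_0=\lfloor c_*(\varepsilon r)^{-2}\rfloor$ with a small constant $c_*$. For odd $n\in[n_0,2n_0]$ define

$$h_n(q)=\sum_{p}\langle p,q\rangle^n .$$

We evaluate $h_n$ at $q=q(t,v)$, with $t$ in a time interval of $\mathcal A$ and $v$ in one of the caps $O_j^+$. For short $I$, all $\langle p,q\rangle$ are then bounded away from $-1$. So the negative terms contribute $o(1)$ as $r\to0$.

If $\pi_t(v)\in\mathcal W_j$, some center is within $C\varepsilon r$ of $q$. Its term is at least $3/4$ by the choice of $c_*$, and so $h_n(q)\ge1/2$.

If instead $\operatorname{dist}(\pi_t(v),\mathcal W_j)\ge c\eta r$, then by (9) all centers are at distance at least $c\eta r$ from $q$. Hence $|h_n(q)|\le n_1e^{-c\eta^2/\varepsilon^2}+o(1)$. We fix $\varepsilon$ so small that this is below $1/4$ for small $r$.

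Choose an odd polynomial $\Psi$ with $|\Psi|\le1$ on $[-n_1,n_1]$, $|\Psi|\le1/4$ on $[-1/4,1/4]$, and $\Psi\ge3/4$ on $[1/2,n_1]$. It does not depend on $r$ or $\mathcal A$. Let $h$ be $\sqrt r$ times the average of $\Psi(h_n)$ over $n$. Then $|h|\le\sqrt r$. Applying the two estimates with $y_j=\pi_t(u_j)$ gives (a) and (b).

Finally, for odd $l$ we have $h_n(q)^l=\langle a,q^{\otimes nl}\rangle$ with $\|a\|\le n_1^l$. For fixed $l$, different $n$ give orthogonal shifts. So $\sqrt r$ times the average of $h_n^l$ has squared norm at most

$$Crn_0^{-2}\sum_nn_1^{2l}/c_{nl}\le C'rn_0^{1/2}\le C'',$$

with constants independent of $r$ and $\mathcal A$. Summing over the monomials of $\Psi$ bounds $\|h\|$. $\square$

**Lemma 6.** *Fix $t$ and $\eta\in(0,1/2)$. Almost surely $Z(t,\cdot)$ has a unique maximizer $\hat u$, and*

$$\inf_{v\ne\hat u}\frac{Z(t,\hat u)-Z(t,v)}{|v-\hat u|^{1/2+\eta}}>0 .$$

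*Proof.* We omit $t$. Let $r=2^{-k}$, $\tau=r^{1/2+\eta}$ and $\delta=\eta/(2d+2)$. Take a net of mesh $\tau^{2+\delta}$ with at most $C\tau^{-(2+\delta)d}$ points. For a net point $u$ let $F_u=\{z:\max z\le z(u)+\tau\}$. By Lemma 3, $P(Z\in F_u)\le C\tau^{2d}$.

Let $\hat u$ be any maximizer and $u$ its nearest net point. By Hölder continuity, almost surely $Z\in F_u$ for all large $k$. If some $v$ with $|v-\hat u|\ge2r$ has $Z(v)\ge Z(\hat u)-\tau$, then (6) shows that $Z-\theta g_k\notin F_u$ for $\theta=Cr^\eta$.

Since $Z-\theta g_k\in F_u$ implies $Z\in F_u$, formula (4) gives, with $\zeta$ standard normal,

$$P(Z\in F_u,\ Z-\theta g_k\notin F_u)=E[1-e^{-\theta\zeta-\theta^2/2};Z\in F_u]\le C\theta r^{-\delta}\tau^{2d}.$$

For the last step, use $1-e^{-x}\le x$ and split according to whether $\zeta\le r^{-\delta}$. The sum over the net is at most $Cr^{\eta/2}$. By the Borel–Cantelli lemma, no such $v$ exists for large $k$, and the claim follows. $\square$

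### A.4 Proofs of Section 2.3

#### Proof of Theorem 2

For $K\le2$ use Theorem 1(iv). For $K\ge3$, countably many sets $\Sigma$ cover all circuits. By Lemma 1 it is enough to treat the exceptional times whose circuit belongs to one fixed $\Sigma$.

(i) On $\Sigma$, the last vector lies on a great sphere of dimension $m-2\le d-1$, determined by the other vectors. So $\Sigma$ is covered by $Cr^{1-dm}$ products of caps of radius $r$. Divide time into $Cr^{-1/H}$ intervals to obtain a cover of $[0,1]\times\Sigma$ by $r$-boxes.

Every $x\in M(t)$ satisfies $|x|\le2\sup|Z|$. On the event $2\sup|Z|\le b$, a box that contains an exceptional time and its circuit is therefore $b$-peaked. By Lemma 4, each time interval belongs to a $b$-peaked box with probability at most $C_br$. Letting $r\to0$ and then $b\to\infty$ gives $P(t\in\mathcal E)=0$. The expected number of these intervals is at most $C_b\ell^{H-1}$, where $\ell=r^{1/H}$ bounds their length. Fatou's lemma gives $\dim\mathcal E\le1-H$.

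(ii) We may restrict time to a closed interval $I$ as in Lemma 5. For a continuous function $z$ on $I\times\mathbb S$ and $u\in\Sigma$ with weights $\lambda_j$, put

$$e_z(t)=\min_x\max_v\{z(t,v)-v\cdot x\},\qquad\operatorname{gap}_z(t,u)=e_z(t)-\sum_j\lambda_jz(t,u_j).$$

For every finite measure $\pi$ on $\mathbb S$ with $\int v\,d\pi=0$,

$$\int z(t,v)\,d\pi\le\pi(\mathbb S)\,e_z(t).\tag{10}$$

So the gap is nonnegative. It is continuous in $(t,u)$, and it changes by at most $2\sup|h|$ when $h$ is added to $z$. Let $\Gamma(z)$ be its minimum over $I\times\Sigma$. An exceptional time with a circuit in $\Sigma$ forces $\Gamma(Z)=0$. We show that this event has probability zero.

Cover $I\times\Sigma$ by $Cr^{-dm}$ boxes as in (i). Call a box *$a$-active* for $z$ if it contains a point of $I\times\Sigma$ with gap at most $a\sqrt r$. For a minimizer $x$,

$$\operatorname{gap}_z(t,u)=\sum_j\lambda_j\{e_z(t)-z(t,u_j)+u_j\cdot x\},$$

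and all terms are nonnegative. So if $\sup|Z|\le b$, a 7-active box is $\max(7/\lambda_0,2b)$-peaked.

Let $F$ be the set of $z$ with $\Gamma(z)=0$ and $\sup|z|\le b$ that have at most $k$ 7-active boxes, each with $\Omega(Q)\le k$ when (8) is applied to $z$. Fix $\varepsilon>0$. By Lemma 4 and Markov's inequality, we can choose $b$ and then $k$ such that, for all small $r$,

$$P(Z\in F)\ge P\{\Gamma(Z)=0\}-\varepsilon .\tag{11}$$

This is where we use that the number of boxes is of order $r^{-dm}$.

Partition $F$ into the sets $F_{\mathcal A}$ on which the family of 3-active boxes is $\mathcal A$. Choose $\theta$ with $k(2\theta)^{1/4}\le1/4$, and let $h_{\mathcal A}$ be the shift of Lemma 5. We claim that for small $r$

$$z\in F_{\mathcal A}\quad\Longrightarrow\quad0<\Gamma(z+h_{\mathcal A})\le2\sqrt r .\tag{12}$$

Write $z'=z+h_{\mathcal A}$. The upper bound is clear, and outside the boxes of $\mathcal A$ the gap of $z'$ exceeds $\sqrt r$.

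For $(t,u)$ inside such a box, Lemma 5 gives $u_j=\sum_i\alpha_iv_i$ with $\alpha_i\ge0$. Taking norms, and then inner products with $u_j$, shows that $1\le\sum\alpha_i\le1+r^2$. By (8) and the choice of $\theta$,

$$z'(t,v_i)-z'(t,u_j)\ge\sqrt r/2-\sqrt r/4=\sqrt r/4 .$$

Apply (10) to $\pi=\sum_{l\ne j}\lambda_l\delta_{u_l}+\lambda_j\sum_i\alpha_i\delta_{v_i}$. This gives

$$\operatorname{gap}_{z'}(t,u)\ge\lambda_j\{\sqrt r/4-2r^2(b+1)\}>0,$$

and (12) follows by compactness.

Next, for any function $z$, at most $2^k$ families $\mathcal A$ satisfy $z-h_{\mathcal A}\in F_{\mathcal A}$. Indeed, if $\mathcal A$ and $\mathcal A'$ both do, the two shifted functions differ by at most $2\sqrt r$. So $\mathcal A'$ consists of boxes that are 7-active for $z-h_{\mathcal A}$, and there are at most $k$ of these. The same count holds for $z+h_{\mathcal A}$. By (5), the Cauchy–Schwarz inequality and (12),

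$$\begin{aligned}P(Z\in F)&\le e^{C_1^2/2}\Big\{\sum_{\mathcal A}P(Z+h_{\mathcal A}\in F_{\mathcal A})\Big\}^{1/2}\Big\{\sum_{\mathcal A}P(Z-h_{\mathcal A}\in F_{\mathcal A})\Big\}^{1/2}\\&\le e^{C_1^2/2}\,2^k\,P\{0<\Gamma(Z)\le2\sqrt r\}^{1/2}.\end{aligned}$$

The constants do not depend on $r$, so the right side tends to zero with $r$. By (11), $P\{\Gamma(Z)=0\}\le\varepsilon$, and $\varepsilon$ was arbitrary. Theorem 1(iii) completes the proof. $\square$

#### Proof of Theorem 3

The graph of $M$ is closed, so $\mathcal D\subset\mathcal E$. In view of Theorem 2(i), the main task is to show that $P(\dim\mathcal D\ge1-H)>0$.

We work on a short closed interval $I$ on which $\rho\ge1/2$ and $1-\rho(s,t)\asymp\sigma^2$, where $\sigma=|s-t|^H$. Fix a circuit with $m=K$. We first align the peaks of $K$ independent copies of $Z$, and then return to $Z$ itself.

*Step 1: good times.* Let $\eta$ range over $1/10,1/11,\dots$. Call $t\in I$ *good* for $Z$ if there is a point $\hat u(t)$ such that, for all $\eta$, all $v\in\mathbb S$ and all $s,s'\in I$,

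$$Z(t,\hat u(t))-Z(t,v)\ge C_\eta^{-1}|v-\hat u(t)|^{1/2+\eta},\tag{13}$$

$$|Z(s,v)-Z(s',v)|\le C_\eta|s-s'|^{H(1/2-\eta)} .$$

By Lemma 6 and Hölder continuity, the constants can be chosen so that each $t$ is good with probability at least $1/2$. The set of good times is closed and is not affected by rotating $Z$. Adding (13) at two good times gives

$$|\hat u(s)-\hat u(t)|\le C\sigma^{1-4\eta}.\tag{14}$$

We claim that for unit vectors $\nu,\nu'$, for $s\ne t$ and $\varepsilon\le1/2$,

$$P\{s,t\text{ good},\ |\hat u(t)\cdot\nu|\le\varepsilon,\ |\hat u(s)\cdot\nu'|\le\varepsilon\}\le C'_\eta\,\varepsilon^2\sigma^{-1-C\eta}.\tag{15}$$

Write $\rho=\rho(s,t)$ and $Z(s,v)=\mathcal Z(\rho q(t,v))+W(v)$. A covariance computation shows that $W$ is rotation invariant and independent of the field $\{\mathcal Z(q(t,y)):|y|\le1\}$.

Let $\Lambda$ be one plus the Lipschitz constant of $v\mapsto\mathcal Z(\rho q(t,v))$. This field has covariance $\kappa(\rho^2v\cdot v')$. Its first derivatives along the sphere have variance at most $C\sigma^{-1}$, and its second derivatives have variance at most $C\sigma^{-3}$. Dudley's entropy bound and Gaussian concentration (Adler and Taylor, 2007) give $E\Lambda^p\le C_{p,\eta}\sigma^{-p(1/2+\eta)}$.

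If $s$ is good, (13) shows that $\hat u(s)$ is the strict maximizer of $W$ on $\mathbb S(\hat u(s),R)$, where $R=c_\eta\Lambda^{-1/(1/2-\eta)}$. At most $CR^{-d}$ points have this property. Condition on the field $\mathcal Z(q(t,\cdot))$. By rotation invariance of $W$, the expected number of such points in a given set is at most $CR^{-d}$ times its surface measure. By (14), the relevant set is a band of half-width $\varepsilon$ inside a cap around $\hat u(t)$, and it has measure at most $C\varepsilon\sigma^{(d-1)(1-4\eta)}$.

Finally, the maximizer of $Z(t,\cdot)$ is uniformly distributed and independent of the rotation invariant quantity $\Lambda$. The probability in (15) is thus at most $C\varepsilon^2\sigma^{(d-1)(1-4\eta)}ER^{-d}$, which proves the claim.

*Step 2: alignment.* Let $Z_1,\dots,Z_K$ be independent copies of $Z$, with maximizers $\hat u_j(t)$. From now on, good means good for all of them. Let $\nu(t)$ be a unit normal to $\hat u_1(t),\dots,\hat u_{K-1}(t)$, and define

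$$\mu_\varepsilon(dt)=\varepsilon^{-1}1\{t\text{ good},\ \hat u_j(t)\in O_j\text{ for all }j,\ |\hat u_K(t)\cdot\nu(t)|\le\varepsilon\}\,dt .$$

Given that $t$ is good, the $\hat u_j(t)$ are independent and uniform. So $E\mu_\varepsilon(I)\ge c$. Conditioning on $Z_1,\dots,Z_{K-1}$ and using (15), we obtain

$$\sup_\varepsilon E\iint|s-t|^{-\beta}\mu_\varepsilon(ds)\mu_\varepsilon(dt)<\infty\quad\text{for every }\beta<1-H .$$

The same bound holds for a kernel $\sum_ia_i|s-t|^{-\beta_i}$ with $\beta_1=0$, $\beta_i\uparrow1-H$ and sufficiently small $a_i>0$.

By the Paley–Zygmund and Markov inequalities, with probability bounded away from zero $\mu_\varepsilon$ has mass at least $c$, and energy at most $C$ for this kernel. With positive probability this happens along a sequence $\varepsilon\to0$. A weak limit point $\mu$ is then a nonzero measure with finite $\beta$-energy for all $\beta<1-H$. By (14), it is carried by the compact set

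$$E=\{t\text{ good}:(\hat u_1(t),\dots,\hat u_K(t))\in\Sigma\}.$$

Every set of positive $\mu$-measure has dimension at least $1-H$ (Mörters and Peres, 2010, Chapter 4).

*Step 3: both orientations occur.* Almost surely, every point of $E$ is a limit of good times at which $\det(\hat u_1,\dots,\hat u_K)$ is positive, and also of good times at which it is negative.

To see this, let $R_\vartheta$ be the rotation through the angle $\vartheta$ in the plane spanned by $e_K$ and the normal of the circuit. For small $r_0$ and $u\in\prod O_j^+$, the function $\vartheta\mapsto\det(u_1,\dots,u_{K-1},R_\vartheta u_K)$ is strictly monotone on $[-1,1]$, with a single zero $\vartheta(u)$.

Consider $t\mapsto\vartheta(\hat u_1(t),\dots,\hat u_K(t))$ on the good times at which it is defined. It has only countably many local extreme values, since each is a supremum or infimum over an interval with rational endpoints. An independent angle, uniform on $[-r_0/2,r_0/2]$, is almost surely none of them. Hence the assertion holds after $Z_K$ is rotated through this angle. The rotation does not change the joint law of the fields.

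*Step 4: return to $Z$.* By Lemma 2, the restrictions of $Z+S$ to the caps have the joint law of the restrictions of $Z_j+S_j$, where the pairs $(Z_j,S_j)$ are independent copies of $(Z,S)$. We can therefore realize all these fields on one probability space so that $Z(t,\cdot)-Z_j(t,\cdot)$ is $\Lambda_0$-Lipschitz on $O_j^+$, for all $t$ and $j$, with a finite random $\Lambda_0$.

Fix an outcome for which $\mu$ exists and Step 3 holds. Choose $t_0$ in the support of $\mu$, and put $u_j=\hat u_j(t_0)$. By (13), each $u_j$ is a strict local maximizer of $Z(t_0,\cdot)$. Take $a>\sup|Z|$, and smooth functions $0\le\chi_j\le1$ with $\chi_j(u_j)=1$ and small supports. Put

$$h_0(v)=\sum_j\{a-Z(t_0,u_j)\}\{\chi_j(v)-\chi_j(-v)\}.$$

Then $z_0=Z(t_0,\cdot)+h_0$ has maximum $a$, attained exactly at the $u_j$.

Choose $r_1\in(0,r_0)$ so small that $C_\eta^{-1}x^{1/2+\eta}\ge(\Lambda_0+\operatorname{Lip}h_0+2)x$ for $\eta=1/10$ and $0\le x\le2r_1$. Choose $\gamma\in(0,1)$ such that $z_0\le a-4\gamma$ outside the caps $\mathbb S(u_j,r_1)$.

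Let $\mathcal H$ be the countable set of rational linear combinations of the shifts $(t,v)\mapsto\{\rho(t,t')\,v\cdot y\}^n$, with $n$ odd and $t',y$ rational. Odd polynomials approximate $h_0$ in $C^1$. So for every $\delta\in(0,\gamma)$ there is $h\in\mathcal H$ such that $z=Z+h$ satisfies, for all good $t$ near $t_0$,

$$\operatorname{Lip}\{h(t,\cdot)-h_0\}\le1,\qquad|z(t,\cdot)-z_0|\le\delta,\qquad|z(t,\hat u_j(t))-a|\le\delta .$$

For these $t$ and for $|x|\le\gamma$, inequality (13) shows that $\hat u_j(t)$ maximizes $z(t,v)-v\cdot x$ on $\mathbb S(u_j,r_1)$. The choice of $\gamma$ takes care of the rest of the sphere. Hence

$$\Phi_t(x):=\max_v\{z(t,v)-v\cdot x\}=\max_j\{z(t,\hat u_j(t))-\hat u_j(t)\cdot x\},\qquad|x|\le\gamma .\tag{16}$$

Let $t_1\in E$ be near $t_0$, and put $\nu=\nu(t_1)$. The $\hat u_j(t_1)$ are the vertices of a simplex in $\nu^\perp$ around the origin. So there is a unique $x_1\in\nu^\perp$ at which the $K$ terms on the right of (16) are equal, and $|x_1|\le C\delta$. We choose $\delta$ so that $|x_1|\le\gamma/2$. The right side of (16) is a lower bound for $\Phi_{t_1}$ on all of $\mathbb R^K$, and it is minimal exactly on the line $x_1+\mathbb R\nu$. Since equality holds at $x_1$, all minimizers of $\Phi_{t_1}$ lie on this line.

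Take good times $s_n\to t_1$ at which the determinant has a fixed nonzero sign. Let $w_n$ be the unit vector whose inner products with the $\hat u_j(s_n)$ are equal and positive. It is normal to their affine hull and points away from the origin. Thus $w_n\to w=\pm\nu$, and opposite signs of the determinant give opposite limits $w$.

Let $y_n$ minimize $\Phi_{s_n}$. Along a subsequence, $y_n\to x_1+\lambda w$ for some $\lambda$. By convexity, $\Phi_{s_n}$ is nondecreasing along the ray $y_n+\mathbb R_+w_n$. By (16), it is strictly decreasing in the direction $w_n$ on the open ball $|x|<\gamma$. So the ray misses this ball, which forces $\lambda\ge\gamma/2$.

By Step 3, the minimizers therefore have limit points at $t_1$ that are at least $\gamma$ apart. As their graph is closed, the same is true along rational times chosen close enough to the $s_n$. Consequently the set $\mathcal D$ formed from $Z+h$ contains all points of $E$ near $t_0$, and it has dimension at least $1-H$.

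Since $\mathcal H$ is countable, this happens with positive probability for one deterministic $h\in\mathcal H$. By (4), the laws of $Z+h$ and $Z$ are equivalent. Hence $P(\dim\mathcal D\ge1-H)>0$.

*Step 5: consequences for $V_N$.* The set $\mathcal D$ is determined by the values of $M$ at rational times, and it is uncountable with positive probability. A càdlàg function has only countably many discontinuities, so no càdlàg process has the finite-dimensional distributions of $M$.

For some $\gamma>0$, with probability greater than $\gamma$, the oscillation of $M$ along the rationals exceeds $\gamma$ at some point. Given $\delta$, finitely many pairs of rationals at distance less than $\delta$ detect this with probability at least $\gamma$. Theorem 1(ii) and the portmanteau theorem give the last claim. $\square$

### A.5 Proofs of Section 2.4

#### Proof of Theorem 4

Put $\delta_N=\hat\Theta_N(t)-\Theta(t)$. The indicator of the event $u\cdot\epsilon_i\{Y_i(t)-\hat\Theta_N(t)\}\ge c$ equals

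$$\tfrac12(1+\epsilon_i)I_i(t,u,c+u\cdot\delta_N)+\tfrac12(1-\epsilon_i)I_i(t,-u,c-u\cdot\delta_N).\tag{17}$$

The brackets in the proof of Theorem 1 also apply to $N^{-1/2}\sum\epsilon_i(I_i-\frac12)$. The $B$ copies of this field and $\mathbb G_N$ are uncorrelated. They converge jointly to independent continuous fields, each of which has the law of $Z$ at $c=0$.

Average (17) over $i$, replace $c$ by $c/\sqrt N$, subtract $1/2$ and multiply by $\sqrt N$. Use (2), the boundedness of $V_N$, and the parities of $Z$ and $f$. In the terms without $\epsilon_i$, the contributions of $Z$ and of $V_N$ cancel, leaving $-f(t,u)c$. The terms with $\epsilon_i$ converge to an independent copy $Z'(t,u)$ of $Z$.

So (2) holds for each reflected sample with $Z'$ in place of $Z$. In all cases considered, $\mathcal E$ is almost surely empty. By the proof of Theorem 1, $V_N$ and the $B$ curves $\sqrt N\hat\Theta_N^*$ converge jointly to independent copies of $M$. If $T=\sup_t|M(t)|$ has a continuous distribution, the rank of $\sup_t|V_N(t)|$ among the $B+1$ suprema is asymptotically uniform. This gives the stated coverage.

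It remains to show that $T$ has no atoms for elliptical $Y$. For rational $t'$, put $\zeta=W_1(G_1(t'))$ and $g(t)=EG_1(t')G(t)$, using the representation of Section A.3, which is valid for every $K$. The standardized field is the sum of $\sqrt{c_1}\,\zeta\,u\cdot g(t)$ and a field independent of $\zeta$. Hence

$$M(t)=M_0(t)+c\,\zeta A(t)g(t),$$

with $M_0$ independent of $\zeta$. Given $M_0$, the variable $T$ is a convex function of $\zeta$. Such a function takes a given value $\tau$ at no more than two points, or on an interval.

Almost surely on $\{T=\tau\}$, the function is therefore constant near $\zeta$, for every rational $t'$. At a time $t^*$ where $|M|$ is maximal, the parallelogram law then forces $g(t^*)=0$. This is false for $t'$ close to $t^*$, so $P(T=\tau)=0$. $\square$
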